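# How Long Must a Curriculum Be? Learning Functions That Are Locally Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the curriculum model of Cornacchia and Mossel, a learner is trained on a sequence of biased product distributions on $\{\pm1\}^d$ and tested on the uniform one. Two curriculum steps suffice for parities. We study targets that are close to *some* parity at each bias, where the parity may change with the bias.

If the distance is at most $1/100$, a single cosine neuron learns every such target in polynomial time, by noisy SGD with a continuous curriculum and from any initialization. For every positive distance below $1/4$ and every $r$, we determine the statistical query cost of the best $r$-step curriculum, up to a constant factor in the exponent. For polynomial cost, $\Theta(\sqrt{d/\log d})$ steps are necessary and sufficient. If noisy parities are hard, every efficient algorithm needs $d^{1/2-o(1)}$ steps. Above distance $1/4$ every curriculum fails, and the example refutes a conjecture of Cornacchia and Mossel on bounded Hamming mixtures.

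## 1 Introduction

Curriculum learning (CL) was proposed as a continuation method: solve an easy problem, then follow its solution while the problem is slowly deformed into a hard one [BLCW09]. This picture suggests a long curriculum. In the known theorems about Boolean targets, however, one easy phase and one hard phase typically suffice.

Cornacchia and Mossel [CM23] introduced a model in which this can be examined. The target is fixed, and each curriculum step draws the input bits independently with a common bias $p$. They proved that two steps make parities learnable. They also observed that different biases produce inputs of different Hamming weights, so a target can look like one parity at one bias and like another parity elsewhere. Their *Hamming mixtures* use this effect to defeat curricula with boundedly many steps.

This observation leads to our question.

*If a function looks like a parity at every bias, can a curriculum teach it, and how long must that curriculum be?*

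We call such a function a *local parity*. To see which scales matter, let $q=1-p\le 1/2$. The correlation of two parities is
$$\mathbb E_p[\chi_S\chi_{S'}]=(1-2q)^{|S\triangle S'|}.$$
Thus the nearest parity is determined only up to about $1/q$ coordinates. The input distribution changes appreciably each time $u=\sqrt{qd}$ increases by one. A local parity can therefore replace about $d/u^2$ coordinates of its support at each of about $\sqrt d$ values of $u$. We show that gradient descent follows this drift, and we compute the price of skipping any part of it.

**Contributions.**

1. We prove that one neuron, trained with a continuous curriculum, learns all local parities at distance $1/100$.
2. We give the tight trade-off between the number of curriculum steps and the statistical query cost.
3. We exhibit one Hamming mixture that the neuron learns, although every short curriculum and every hard-to-easy curriculum fails on it.
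4. We extend the lower bound on the number of steps to all efficient algorithms, assuming that noisy parities are hard.
5. We show that $1/4$ is the critical distance, and that a mixture of three parities can defeat all curricula.

### 1.1 Related Work

**Curricula for parities.** The closest work is [CM23]. It leaves open both a positive result for continuous curricula and their comparison with finite ones. Its lower bound concerns boundedly many steps, with a target chosen after the curriculum. The paper [ACL23] separates a two-phase curriculum from unordered training on a common dataset. In [MAC+26], parities with random label noise are learned from a single shifted distribution. The gradient guarantees in these works concern a fixed parity and layer-wise training. Related positive results treat juntas [CMM25], and compositions learned in logarithmically many stages that change the task [WNB+25]. We know of no earlier target in the model of [CM23] that is efficiently learnable but needs polynomially many steps.

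**Optimization and tracking.** Sinusoidal neurons were trained on parities in [BEG+22], and drifting concepts go back at least to [HL94]. Our treatment of saddle points adapts the noise-driven escape of [GHJY15] and the "improve or localize" argument of [JNG+21]. Lemma 1 is similar in spirit to the local-to-global principle for product states in [BBK+25]. Schedules of length about $\sqrt d$ with bounded likelihood ratios are familiar from annealing [LV06].

**Lower bounds.** We use statistical queries [Kea98], the comparison of noisy gradient descent with an uninformative run [AS20], and averaging over symmetries [AB22]. Changing a function slightly to erase its low-degree part is the approximate resilience method of [DFT+15]. We do this on all Hamming slices at once, using von Neumann's pairing of bits [vN51].

## 2 Definitions and Main Results

Let $\chi_S(x)=\prod_{i\in S}x_i$, and let $H(x)$ count the coordinates of $x$ equal to $1$. A *slice* is a level set of $H$. A *Hamming mixture* equals a parity on each of several intervals of values of $H$. Under $\mathbb P_p$ the coordinates are independent and equal $1$ with probability $p$.

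**Definition 1 (Curricula [CM23]).** An *$r$-CL* is a sequence $p_1,\dots,p_r\in[0,1]$ with $p_r=1/2$. Training has $r$ consecutive phases of arbitrary lengths, and phase $j$ uses $\mathbb P_{p_j}$. The *continuous curriculum* with $T$ iterations uses bias $1-t/(2T)$ at iteration $t$.

Any schedule of biases becomes an $r$-CL, for some $r$, after appending an empty uniform phase.

**Definition 2 (Local parities).** For $f:\{\pm1\}^d\to\{\pm1\}$, let $\mathrm{opt}_p(f)$ be the minimum of $\mathbb P_p(f\ne\chi)$ over signed parities $\chi=\pm\chi_S$. Let
$$\mathcal P_\eta=\{f:\ \mathrm{opt}_p(f)\le\eta\text{ for all }p\in[0,1]\}.$$

**Definition 3 (Cost).** A learner of *cost $N$* makes at most $N$ adaptive queries $\phi:\{\pm1\}^d\to[-1,1]$, visiting the phases in order. In phase $j$ it receives $\mathbb E_{p_j}[f\phi]$ with an adversarial error of at most $1/N$. It may be randomized, and it outputs $h:\{\pm1\}^d\to[-1,1]$. It *learns* $f$ if the correlation $\mathbb E_{1/2}[fh]$ is at least $1/2$ in expectation. We write $\mathrm{Cost}_r(\eta)$ for the least cost of learning all of $\mathcal P_\eta$ with one $r$-CL.

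The input distributions are known and the labels are binary, so these queries are as powerful as general statistical queries.

**Theorem 1 (Main positive result, informal).** *With the continuous curriculum, noisy SGD on one cosine neuron learns every $f\in\mathcal P_{1/100}$ up to error $O(\mathrm{opt}_{1/2}(f))+\epsilon$ in $\mathrm{poly}(d/\epsilon)$ iterations.*

**Theorem 2 (Main trade-off, informal).** *Fix $0<\eta<1/4$. Up to logarithmic factors, $\ln\mathrm{Cost}_r(\eta)$ equals $d,\ d^{2/3},\ d^{4/7},\ d^{8/15},\dots$ for $r=1,2,3,4,\dots$ The cost is polynomial if and only if $r=\Omega(\sqrt{d/\ln d})$.*

## 3 Learning with a Continuous Curriculum

Let $\mathrm{NN}(x;\theta)=\cos(\langle w,x\rangle+b)$, with $\theta=(w,b)$. Its hinge loss is $L(\theta,f,x)=1-f(x)\mathrm{NN}(x;\theta)$. We train all parameters by
$$\theta^{t+1}=\theta^t-\gamma\Big(\frac1B\sum_{i=1}^B\nabla_\theta L(\theta^t,f,x_i^t)+Z^t\Big),\qquad \gamma=T^{-1/2}.\tag{1}$$
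The inputs $x_i^t$ are fresh samples from the continuous curriculum, and the $Z^t$ are independent standard Gaussian vectors. We allow $B=\infty$, meaning the population gradient.

**Theorem 3 (One neuron).** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $0<\epsilon\le1/2$ and $T\ge(d/\epsilon)^C$. For every $f\in\mathcal P_{1/100}$, every batch size and every $\theta^0$, with probability at least $1-2/T$,*
$$\mathbb E_{1/2}\,L(\theta^T,f,x)\le26\,\mathrm{opt}_{1/2}(f)+\epsilon .$$

The proof, in Appendix A, has two steps. First, at every bias there is a range of loss values containing no approximate local minimum. Second, the iterates start below this range and visit approximate local minima too often to cross it.

**Remark 1.** The algorithm uses no information about the target. In particular, one choice of hyperparameters learns parities of all degrees, with batch size one.

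## 4 Learning with $r$ Steps

### 4.1 The Optimal Trade-off

Our lower bounds also cover noisy GD as defined in [CM23]. That algorithm clips the gradient of each example coordinatewise to $[-A,A]$, takes the population mean, and adds $\mathcal N(0,\tau^2I)$ noise. The network, loss and learning rates are arbitrary, and the final output is thresholded to lie in $[-1,1]$.

**Definition 4 (Hardness).** A function $f$ is *$\zeta$-hard* for a curriculum if both statements below hold for the target $f\circ\pi$, where $\pi$ is a uniformly random permutation of the coordinates.

- Every learner of cost $N$ has expected correlation at most $(N^2+1)\zeta$, for some valid answers.
- Noisy GD with $|\theta|$ weights and $T$ iterations has expected correlation at most $(1+TA\sqrt{|\theta|}/\tau)\zeta$.

For a fully connected network with permutation-invariant initialization, the second bound holds for $f$ itself, by symmetry.

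For $\Lambda\ge\ln d$, put $D=\Lambda/\ln d$ and
$$z_0=0,\qquad z_{i+1}=z_i+\sqrt\Lambda+\min\{D,\sqrt{Dz_i}\}.\tag{2}$$
The number $z_i$ measures how far a learner of cost $e^\Lambda$ can advance in $i$ steps. Let $\Lambda_r$ be the least $\Lambda\ge\ln d$ for which $z_r\ge\sqrt d$.

**Theorem 4 (Trade-off).** *Fix $0<\eta<1/4$. There are $c,C>0$ such that, for all large $d$ and all $r\ge1$,*
$$e^{c\Lambda_r}\le\mathrm{Cost}_r(\eta)\le e^{C\Lambda_r}.$$
*Moreover, for every $r$-CL some $f\in\mathcal P_\eta$ is $d^Ce^{-c\Lambda_r}$-hard.*

**Corollary 1.** *For fixed $r$,*
$$\ln\mathrm{Cost}_r(\eta)=\Theta\Big(\ln^2d\cdot(d/\ln^2d)^{2^{r-1}/(2^r-1)}\Big).$$
*For $r\ge3\log_2\ln d$,*
$$\ln\mathrm{Cost}_r(\eta)=\Theta\Big(\ln d+\min\Big\{\frac{\sqrt d\,\ln d}{r},\ \frac d{r^2}\Big\}\Big).$$

The proofs are in Appendices B–D.

**Remark 2.** Local parities need the longest monotone curriculum possible. Any class learned at polynomial cost with monotone biases is also learned at polynomial cost in $O(\sqrt{d/\ln d})$ steps. That many steps also suffice to simulate the samples in Theorem 3 in polynomial time. Both facts are shown in Appendix B.1.

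### 4.2 A Fixed Target, and General Algorithms

The hard function in Theorem 4 depends on the curriculum. A single target gives almost the same bound on the number of steps, and it also forces their order.

**Theorem 5 (One Hamming mixture).** *For large $d$ there is an explicit Hamming mixture $F\in\mathcal P_{1/100}$, with $O(\sqrt d)$ pieces and $\mathrm{opt}_{1/2}(F)\le e^{-cd}$, such that:*

1. *$F$ is $C\sqrt d\,e^{-c\sqrt d/r}$-hard for every $r$-CL;*
2. *$F$ is $e^{-c\sqrt d}$-hard for every $r$-CL, of any length, with $|p_1-\frac12|\le\dots\le|p_{r-1}-\frac12|$.*

Thus noisy GD on one neuron learns $F$ to any inverse polynomial error when the bias moves continuously from $1$ to $1/2$. With $o(\sqrt d/\ln d)$ steps, or with the direction reversed, it fails on all fully connected networks with permutation-invariant initialization and polynomial size, precision and training time.

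Query lower bounds for parities do not exclude algorithms such as Gaussian elimination, so we add a computational bound. The *LPN assumption* (see [BKW03]) concerns samples $(a,\langle s,a\rangle+e)$. Here $a$ and the secret $s$ are uniform in $\mathbb F_2^n$, and $e$ is Bernoulli with any fixed parameter in $(0,1/2)$. It states that polynomial-size circuits given such samples cannot predict $\langle s,a\rangle$ for a fresh $a$ with constant advantage.

**Theorem 6 (All efficient learners).** *Assume LPN, and fix $0<\eta<1/4$ and $\alpha>0$. No polynomial-time algorithm learns $\mathcal P_\eta$ from the labeled examples of an $r$-CL with $r\le d^{1/2-\alpha}$.*

### 4.3 The Critical Distance

**Theorem 7 (Three pieces).** *Let $G$ equal $1$ when $H<d/4$, equal $\chi_{[\lfloor d/2\rfloor]}$ when $d/4\le H<3d/4$, and equal $\chi_{[d]}$ otherwise. Then $G\in\mathcal P_{1/4+o(1)}$, and for large $d$ it is $e^{-cd}$-hard for every curriculum.*

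Hence $\mathcal P_\eta$ has polynomial cost for some curriculum if $\eta<1/4$, and exponential cost for all curricula if $\eta>1/4$. In [CM23, Section 4] it is conjectured that a continuous curriculum efficiently learns every Hamming mixture with boundedly many pieces. Theorem 7 shows that this fails for noisy GD with three pieces.

Theorems 5–7 are proved in Appendices E–G.

## 5 Conclusion and Future Work

Local parities give a setting where curriculum learning works as a continuation method and where a long curriculum is unavoidable.

The results have limits. The upper bound in Theorem 4 counts queries and precision, and does not bound running time. We do not know whether gradient descent reaches distance $1/4$, or whether Theorem 3 extends to ReLU networks. We also claim no separation from a shuffled mixture of all the biases, since a learner could sort those examples by Hamming weight and rebuild the curriculum.

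## Appendix A. Proof of Theorem 3

### A.1 Proof Setup

Put $n=d+1$ and $\delta=\epsilon/(1000d)$. Let $\mathcal L$ be the population loss at some bias. Its $j$-th derivative has operator norm at most $n^{j/2}$ for $j\ge1$. Call $\theta$ *stationary* if
$$\|\nabla\mathcal L(\theta)\|\le\delta\quad\text{and}\quad\nabla^2\mathcal L(\theta)\succeq-\delta I.$$

Let $\Psi(x)=f(x)e^{\mathrm i(\langle w,x\rangle+b)}$, so that $\mathcal L=1-\operatorname{Re}\mathbb E\Psi$. A direction in parameter space is an affine function $V(x)$. The first two derivatives of $\mathcal L$ in that direction are $\operatorname{Im}\mathbb E[\Psi V]$ and $\operatorname{Re}\mathbb E[\Psi V^2]$.

The functions $V=1$ and $V=(1\pm x_j)/2$ satisfy $V^2=V$, and their coefficient vectors have norm at most one. At a stationary point they therefore satisfy
$$|\operatorname{Im}\mathbb E[\Psi V]|\le\delta,\qquad\operatorname{Re}\mathbb E[\Psi V]\ge-\delta.\tag{3}$$

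### A.2 First Step: Stationary Points

**Lemma 1.** *Let $\eta=\mathrm{opt}_p(f)\le1/100$. If $\theta$ is stationary at bias $p$ and $\mathcal L(\theta)\le1/3$, then $\mathcal L(\theta)\le26\eta+20d\delta$.*

*Proof.* Let $\chi$ be a nearest signed parity, and let $g=\chi e^{\mathrm i(\langle w,x\rangle+b)}$. We can factor $g=\prod_jg_j(x_j)$ with $|g_j|=1$. Put $m_j=\mathbb Eg_j$ and $m=\prod_jm_j=\mathbb Eg$. Then
$$|\mathbb E\Psi-m|\le2\eta,\qquad\|\Psi-g\|_2=2\sqrt\eta .$$
Hence $\operatorname{Re}m\ge0.64$, and $\kappa:=-\ln|m|\le0.45$.

Consider the test function
$$h=\sum_jh_j(x_j),\qquad h_j=\frac{m_j}{|m_j|}\,\overline{g_j}-1 .$$
Both values of $h_j$ have real part in $[-2,0]$ and imaginary part in $[-1,1]$. Expanding $h_j$ in the indicators $(1\pm x_j)/2$ and using (3) gives
$$\operatorname{Re}\mathbb E[\Psi h]\le6d\delta.$$
By independence, $\mathbb E[gh_j]=m(1/|m_j|-1)$. Since $1/a-1\ge-\ln a$, we get
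$$\operatorname{Re}\mathbb E[gh]\ge0.64\kappa.$$
The $h_j$ are independent, with means $|m_j|-1$ and variances $1-|m_j|^2$. So $\|h\|_2^2\le\kappa^2+2\kappa\le2.45\kappa$. By Cauchy–Schwarz,
$$0.64\kappa\le6d\delta+2\sqrt{2.45\,\eta\kappa}\le6d\delta+0.32\kappa+7.66\eta .$$
Thus $\kappa\le24\eta+19d\delta$. Finally, (3) with $V=1$ gives
$$\operatorname{Re}\mathbb E\Psi\ge|\mathbb E\Psi|-\delta\ge1-\kappa-2\eta-\delta.\qquad∎$$

### A.3 Second Step: Tracking

Write $O^*(a)$ for a quantity bounded by $a\,(d\ln T/\epsilon)^{O(1)}$. By taking the constant in Theorem 3 large, any fixed positive power of $\gamma$ dominates these factors.

Let $\mathcal L_t$ be the population loss at iteration $t$, and let $\nabla_t=\nabla\mathcal L_t(\theta^t)$. Consecutive input distributions are within $d\gamma^2$ in total variation. So the loss and its gradient at a fixed point change by $O^*(\gamma^2)$ per iteration.

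Write (1) as $\theta^{t+1}=\theta^t-\gamma(\nabla_t+\xi^t)$. Given the past, $\xi^t$ has mean zero and covariance at least $I$. By Hoeffding's lemma it also satisfies $\mathbb Ee^{\langle a,\xi^t\rangle}\le e^{n\|a\|^2}$. Exponential martingale bounds give, with probability at least $1-1/T$ and for all $s<t\le T$,
$$\Big\|\sum_{j=s}^{t-1}\xi^j\Big\|\le O^*(\sqrt{t-s}),\qquad-\sum_{j=s}^{t-1}\langle\nabla_j,\xi^j\rangle\le\frac12\sum_{j=s}^{t-1}\|\nabla_j\|^2+O^*(1).\tag{4}$$
For the second bound, take $a=-\nabla_j/(2n)$ at iteration $j$. On the event (4), Taylor's formula yields
$$\mathcal L_t(\theta^t)-\mathcal L_s(\theta^s)\le-\frac\gamma2\sum_{j=s}^{t-1}\|\nabla_j\|^2+O^*\big(\gamma+\gamma^2(t-s)\big).\tag{5}$$

Split time into *epochs* of $M=\lceil2\ln T/(\gamma\delta)\rceil=O^*(1/\gamma)$ iterations. An epoch starting at $s$ *escapes* if $\|\theta^{s+j}-\theta^s\|>\gamma^{1/3}$ for some $j\le M$.

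**Lemma 2.** *If $\theta^s$ is not stationary for $\mathcal L_s$, the epoch escapes with conditional probability at least $c/n^2$, for an absolute $c>0$.*

*Proof.* Let $K=\nabla^2\mathcal L_s(\theta^s)$. If the epoch does not escape, then throughout it
$$\nabla_{s+j}=\nabla_s+K(\theta^{s+j}-\theta^s)+O^*(\gamma^{2/3}).$$

Suppose first that $\|\nabla_s\|>\delta$, and let $v=\nabla_s/\|\nabla_s\|$. Without escape, $\langle\nabla_{s+j},v\rangle\ge\delta/2$ for all $j<M$. Then
$$\gamma\Big|\sum_{j<M}\langle\xi^{s+j},v\rangle\Big|\ge\gamma M\delta/2-\gamma^{1/3}\ge1.$$
By Chebyshev's inequality this has probability $O^*(\gamma)$.

Otherwise $Kv=-\lambda v$ for a unit vector $v$ and some $\delta<\lambda\le n$. Without escape, $y_j=\langle\theta^{s+j}-\theta^s,v\rangle$ satisfies
$$y_{j+1}=(1+\gamma\lambda)y_j-\gamma\langle\nabla_s+\xi^{s+j},v\rangle+O^*(\gamma^{5/3}).$$
Let $\alpha=1/(1+\gamma\lambda)$, so that $\alpha^M\le1/T$. Multiplying by $\alpha^{j+1}$ and summing gives
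$$|W-w_0|\le O^*(\gamma^{2/3}),\qquad W:=\gamma\sum_{j<M}\alpha^{j+1}\langle\xi^{s+j},v\rangle,\tag{6}$$
where $w_0$ is determined at time $s$.

Put $\Sigma^2=\gamma^2\sum_{j=1}^M\alpha^{2j}\ge\gamma/(6n)$. Given the past, $\mathbb EW=0$, $\mathbb EW^2\ge\Sigma^2$ and $\mathbb EW^4=O(n^2\Sigma^4)$. The Paley–Zygmund inequality for $(W-w_0)^2$ shows that $|W-w_0|\ge\Sigma/2$ with probability at least $c/n^2$. This is incompatible with (6). ∎

On the event (4), an escaping epoch has $\gamma\sum\|\nabla_j\|\ge\gamma^{1/3}/2$. By Cauchy–Schwarz and (5), it lowers the loss by at least $\gamma^{2/3}/O^*(1)$. Any epoch raises the loss by at most $O^*(\gamma)$.

Let $J=\lceil\gamma^{-3/4}\rceil$. By Lemma 2 and Azuma's inequality, with probability at least $1-1/T$, every run of $J$ consecutive epochs contains at least $cJ/(2n^2)$ epochs that escape or start at a stationary point. If none of them started at a stationary point, the loss would fall by $\gamma^{-1/12}/O^*(1)>2$. This is impossible, since the loss lies in $[0,2]$.

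So every time interval of length $2JM=O^*(\gamma^{-7/4})$ contains a stationary time. Over such an interval the loss rises by at most $O^*(\gamma^{1/4})$, by (5). The input distribution moves by $O^*(\gamma^{1/4})$ in total variation.

At the first stationary time, the input is $(1,\dots,1)$ with probability $1-O^*(\gamma^{1/4})$. Hence $|\mathbb E\Psi|\ge1-O^*(\gamma^{1/4})$, and (3) with $V=1$ forces the loss below $1/3$.

Whenever the loss at a stationary time is at most $1/3$, Lemma 1 bounds it by $0.27$. It is then still below $1/3$ at the next stationary time. By induction, Lemma 1 applies at the last stationary time, and therefore
$$\mathcal L_T(\theta^T)\le26\,\mathrm{opt}_{1/2}(f)+20d\delta+O^*(\gamma^{1/4})\le26\,\mathrm{opt}_{1/2}(f)+\epsilon.\qquad∎$$

## Appendix B. Proof of Theorem 4: Upper Bound

From now on $d$ is large, and $c,C$ are positive constants that depend only on $\eta$ and may change between lines.

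### B.1 Proof Setup

The *position* of a bias is $u(p)=\sqrt{d\min\{p,1-p\}}$. In this appendix we index the biases $p\ge1/2$ by their positions, and write $q=u^2/d$.

For $u<u'$, the likelihood ratio $\rho=d\mathbb P_u/d\mathbb P_{u'}$ satisfies
$$\mathbb E_{u'}\rho^2=\Big(1+\frac{(q'-q)^2}{q'(1-q')}\Big)^d\le e^{8(u'-u)^2}.\tag{7}$$
Suppose $u'-u\le\sqrt\Lambda$. Replacing $\rho$ by $\min\{\rho,K\}$ changes $\mathbb E_{u'}[\rho f\phi]$ by at most $e^{8\Lambda}/K$. Take $K=2e^{8\Lambda}/\tau$. Then a query of tolerance $\tau$ at $u$ can be answered by one of tolerance $\tau^2e^{-8\Lambda}/4$ at $u'$.

This also proves Remark 2. Round each bias towards $1/2$ on a grid of positions with spacing $\sqrt{\ln d}$. Queries are then simulated with polynomial loss. For samples, accept $x$ with probability $\min\{\rho(x),K\}/K$, where $K$ is a large polynomial. An accepted sample is within $O(d^8/K)$ of the desired law in total variation.

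### B.2 First Step: Bounding the Drift

Put $\epsilon=1/4-\eta$. At every position, some signed parity has correlation at least $1/2+2\epsilon$ with $f$. Call a signed parity *good* at a position if its correlation there is at least $1/2+\epsilon$. By (7), there is a constant $\kappa>0$ such that moving the position by at most $\kappa$ changes correlations by at most $\epsilon/2$.

Let $\chi=\pm\chi_S$ be good at $u$, and let $\chi'=\pm\chi_{S'}$ be good at $u'>u$. Pointwise, $\chi\chi'\ge f\chi+f\chi'-1$. If $u'-u\le\kappa$, taking expectations at $u'$ gives $(1-2q')^{|S\triangle S'|}\ge\epsilon$. Hence
$$q'|S\triangle S'|\le C.\tag{8}$$
For general $0<u<u'$, choose good parities along a mesh of width $\kappa$ and sum (8). This gives $|S\triangle S'|\le Cd\,\big(u'^{-2}+\int_u^{u'}v^{-2}dv\big)$, that is,
$$q'|S\triangle S'|\le C\Big(1+\frac{u'(u'-u)}u\Big).\tag{9}$$

### B.3 Second Step: Following the Parity

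**Lemma 3.** *Suppose we know $S$, and a best parity at position $u$ has support $S\triangle R$ with $q|R|\le Q$, where $Q\ge1$. Then a good parity at $u$ can be found at cost $d^{O(Q)}$.*

*Proof.* We use low-degree approximation, as in [LMN93]. With $\mu=1-2q$, there is an orthogonal expansion
$$\chi_R=\sum_{V\subseteq R}\mu^{|R|-|V|}\prod_{i\in V}(x_i-\mu).$$
Its squared norm at degree $j$ is $\mathbb P(\mathrm{Bin}(|R|,1-\mu^2)=j)$. This binomial has mean at most $4Q$. By Markov's inequality, truncation at some degree $k=O(Q)$ causes an $L^2$ error of at most $\epsilon/8$.

Estimate $\mathbb E_u[f\chi_S\prod_{i\in V}(x_i-\mu)]$ within $\epsilon/(8(d+1)^k)$, for all $|V|\le k$. This determines $\mathbb E_u[f\chi_{S\triangle R}]$ within $\epsilon/4$, simultaneously for all $R$ with $q|R|\le Q$. The signed parity with the largest estimate is good. ∎

Take $\Lambda=\Lambda_r$, and place phase $i$ at position $z_i$. All positions are capped at $\sqrt{d/2}$, so the last phase is uniform. At position $0$ the constant $f(1,\dots,1)$ is good, and one query finds it.

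In phase $i+1$ we start from a good parity at $z_i$ and proceed as follows.

1. Move to position $z_i+\min\{D,\sqrt{Dz_i}\}$. This move is empty for $i=0$. Otherwise, by (9), Lemma 3 applies with $Q=O(D)$.
2. Move to $z_{i+1}$ in increments of at most $\kappa$. By (8), Lemma 3 applies with $Q=O(1)$.

Every query concerns a position at most $\sqrt\Lambda$ below that of the current phase, so it can be simulated as in B.1. After $O(\sqrt d)$ moves we hold a good parity for the uniform distribution. The cost is $d^{O(D)}e^{O(\Lambda)}=e^{O(\Lambda)}$. ∎

## Appendix C. Proof of Theorem 4: Lower Bound

### C.1 Proof Setup

Let $U(x)=u(H(x)/d)$. The relative entropy between Bernoulli laws satisfies
$$d\cdot\mathrm{KL}(a\|p)\ge d(\sqrt a-\sqrt p)^2+d(\sqrt{1-a}-\sqrt{1-p})^2\ge(u(a)-u(p))^2.$$
So Chernoff's bound gives
$$\mathbb P_p(|U-u(p)|\ge t)\le2e^{-t^2}.\tag{10}$$

Call $\psi:\{\pm1\}^n\to[-1,1]$ *$s$-hidden* if, on every slice, it is orthogonal to all monomials of degree less than $s$.

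Our examples come from disjoint pairs of coordinates, each pair having exactly one member in $S$. Let $N(x)$ count the pairs whose two bits differ. Then $\chi_S\mathbf 1(N\ge s)$ is $s$-hidden. To see this, fix the slice and the set of unequal pairs. A monomial of degree less than $s$ misses one of those pairs. Swapping that pair preserves the monomial and negates $\chi_S$. The same argument allows any extra factor in $[-1,1]$ that is invariant under these swaps.

Under $\mathbb P_p$ the pairs are unequal independently, each with probability at least $u(p)^2/d$. In particular,
$$\mathbb P_p(N<s)\le e^{-\mathbb E_pN/8}\quad\text{if }\mathbb E_pN\ge2s.\tag{11}$$

**Lemma 4.** *Let $\psi$ be $s$-hidden, with $s\le n/2$, and let $|\phi|\le1$. For every $p$ and a uniform permutation $\pi$,*
$$\mathbb E_\pi\big(\mathbb E_p[(\psi\circ\pi)\phi]\big)^2\le(n+1)\Big/\binom ns.$$

*Proof.* We use the standard decomposition of a slice [Dun76, Fil16]. The functions on $\{H=h\}$ form an orthogonal sum of pairwise non-isomorphic, absolutely irreducible representations $V_l$ of the symmetric group, for $0\le l\le\min\{h,n-h\}$. The sum $V_0\oplus\dots\oplus V_l$ consists of the polynomials of degree at most $l$, and
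$$\dim V_l=\binom nl-\binom n{l-1}\ge\frac1{n+1}\binom nl.$$
By Schur orthogonality, on each slice,
$$\mathbb E_\pi\langle\psi\circ\pi,\phi\rangle^2=\sum_{l\ge s}\frac{\|\psi_l\|^2\|\phi_l\|^2}{\dim V_l}\le(n+1)\Big/\binom ns.$$
Average over slices using Jensen's inequality. ∎

**Lemma 5.** *Let $s\le d/4$ and $0\le k_1\le\dots\le k_r\le d/2$. Suppose that for each phase $j$ there are $g_j,\psi_j$ with values in $[-1,1]$ such that:*

- *$f=g_j+\psi_j$ outside an event of $\mathbb P_{p_j}$-probability at most $\omega$;*
- *$g_j$ is symmetric in the last $d-k_j$ coordinates, and $g_r=0$;*
- *$\psi_j$ is $s$-hidden in those coordinates, for every value of the first $k_j$.*

*Then $f$ is $\zeta$-hard, with $\zeta=3\omega+\big((d+1)/\binom{d-k_r}s\big)^{1/2}$.*

*Proof.* Consider a reference run in which phase $j$ uses $g_j\circ\pi$ in place of the target $f\circ\pi$. Let $\Gamma_j$ be the group of permutations fixing each of the first $k_j$ coordinates. Up to phase $j$, the reference run depends on $\pi$ only through the coset $\Gamma_j\pi$. Condition on this coset and on the learner's randomness. Lemma 4 then gives, for each query $\phi$ of that phase,
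$$\mathbb E\big(\mathbb E_{p_j}[(f\circ\pi-g_j\circ\pi)\phi]\big)^2\le\zeta^2.\tag{12}$$
Since $g_r=0$, the reference output has expected absolute correlation at most $\zeta$.

For a learner of cost $N$, give the reference answers as long as they are valid. By (12) and Markov's inequality, some answer is invalid with probability at most $N^2\zeta$.

For noisy GD, each clipped gradient coordinate at an example $(x,y)$ has the form $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le A$. The reference run substitutes $g_j\circ\pi$ for $y$ in this expression. By (12), along the reference run the two mean gradients differ in expected norm by at most $A\sqrt{|\theta|}\,\zeta$. Gaussians of covariance $\tau^2I$ whose means differ by $v$ are within $\|v\|/\tau$ in total variation. Coupling the updates one at a time, the runs separate with probability at most $TA\sqrt{|\theta|}\,\zeta/\tau$. ∎

### C.2 First Step: Drifting Parities

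Let $\beta\le1/100$ be a small constant, and let $1\le a'<b'\le\beta\sqrt d$. Write $\bar u$ for the point of $[a',b']$ nearest to $u$. Set
$$\ell(u)=\Big\lfloor\beta d\Big(\frac1{a'}-\frac1{\bar u}\Big)\Big\rfloor,\qquad m=\ell(b')\le\beta d,\qquad y_i=x_{2i-1}x_{2i}.$$
For $R\subseteq[m]$, define
$$F_R(x)=\prod_{i\in R,\ i\le\ell(U(x))}y_i.\tag{13}$$
Before rounding, $\ell$ has slope at least $1/\beta$ on $[a',b']$. So it increases by at least $L$ on any subinterval of length $L\ge1$.

**Lemma 6.** *If $\beta=\beta(\eta)$ is small enough, then $F_R\in\mathcal P_{\eta/2}$.*

*Proof.* At position $u$, compare $F_R$ with the parity $\prod_{i\in R,\,i\le\ell(u)}y_i$. Given $H$, each $y_i$ equals $-1$ with probability at most $2U^2/d$. So the distance is at most
$$\tfrac2d\,\mathbb E\big[U^2|\ell(U)-\ell(u)|\big].$$
Let $W=|U-u|$. Every $v\ge1$ between $u$ and $U$ satisfies $U\le v(1+W)$. Integrating $U^2/v^2$ gives
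$$U^2\,|1/\bar U-1/\bar u|\le W(1+W)^2.$$
Rounding adds at most one to $|\ell(U)-\ell(u)|$. It matters only when $\ell(U)\ne\ell(u)$, in which case $U\le\beta\sqrt d+W$. By (10), the distance is at most
$$2\beta\,\mathbb E[W(1+W)^2]+\tfrac2d\,\mathbb E(\beta\sqrt d+W)^2=O(\beta+1/d),$$
with an absolute implied constant. ∎

### C.3 Second Step: Hiding the Drift in a Gap

We first show that $\mathrm{Cost}_r(\eta)\ge\sqrt d$. The class contains all $2^d$ parities. Rounding answers to multiples of $1/N$ leaves at most $(2N+1)^N$ outputs for each value of the learner's randomness. Each output satisfies $\sum_S|\mathbb E_{1/2}[h\chi_S]|\le2^{d/2}$. So the average correlation is at most $(2N+1)^N2^{-d/2}$, which proves the claim.

We may therefore assume $\Lambda_r\ge C_1\ln d$, for a large constant $C_1$. Otherwise the cost bound follows from this claim, and the hardness statement is trivial for large $C$.

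**The gap.** Multiplying $\Lambda$ by $K^2\ge1$ multiplies each $z_i$ in (2) by at least $K$, by induction. Hence $\Lambda=\beta^2\Lambda_r/2$ gives $z_r<\beta\sqrt d$.

The last phase has position $\sqrt{d/2}$. So one of the $r$ intervals $[a,b)=[z_{i-1},z_i)$ contains the position of no phase. Put $t=\sqrt\Lambda/4$ and $b'=b-t$. Put $a'=a+t$ if $a>0$, and $a'=1$ if $a=0$. Then $b'-a'\ge(b-a)/2$ and $b'\ge b/2$.

Use (13) on $[a',b']$, and let $s=\lfloor mb'^2/(4d)\rfloor$. We have
$$s\ge c\,\frac{b(b-a)}{a'}\ge c\sqrt\Lambda,\qquad s\le\frac{\beta b^2}4 .$$
We claim that $\binom ds\ge e^{c\Lambda}$.

- If $a=0$, then $b^2=\Lambda$ and $s\ge c\Lambda$. Use $\binom ds\ge2^s$.
- If $a>0$, then $a\ge\sqrt\Lambda$ and $a'\le2a$. By (2), $s\ge c\max\{b-a,(b-a)^2/a\}\ge cD$. Also $\sqrt d\ge z_2\ge D^{3/4}$, so $D\le d^{2/3}$. Since $(d/s)^s$ increases for $s\le d/e$, we obtain $\binom ds\ge(d/s)^s\ge d^{cD}=e^{c\Lambda}$.

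**The target.** Pair the coordinates in $[2m]$ with $2m$ further coordinates. Among the unused coordinates, choose a set $S$ of size $\lfloor d/4\rfloor$ and pair it with another such set. Let $N_1$ and $N_2$ count the unequal pairs in the two families. Define
$$f=\begin{cases}\chi_S&\text{if }U\ge b'\text{ and }N_1<s,\\F_{[m]}&\text{otherwise.}\end{cases}$$
At positions $u\ge b'/2$ we have $\mathbb EN_1\ge2s$, so the first case has probability at most $e^{-s/4}$ by (11). At smaller positions it has probability at most $2e^{-b'^2/4}$ by (10). Both bounds are $o(1)$, so $f\in\mathcal P_\eta$ by Lemma 6.

**Hardness.** The function
$$\psi=\chi_{[2m]}\mathbf 1(N_1\ge s)+\chi_S\mathbf 1(N_1<s,\ N_2\ge s)$$
is $s$-hidden. Each phase falls into one of two cases.

- Its position is below $a$. Then $f=1$ except with probability $2e^{-t^2}$. Take $g_j=1$ and $\psi_j=0$.
- Its position is at least $b$. Then $\mathbb EN_2\ge b^2/5\ge2s$, so $f=\psi$ except with probability $2e^{-t^2}+e^{-\Lambda/40}$. Take $g_j=0$ and $\psi_j=\psi$.

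Lemma 5, with all $k_j=0$, shows that $f$ is $C\sqrt d\,e^{-c\Lambda}$-hard. For $C_1$ large, this gives $\mathrm{Cost}_r(\eta)\ge e^{c\Lambda_r}$. ∎

## Appendix D. Proof of Corollary 1

Put $v_i=z_i/D$. Then $v_1=\ln d/\sqrt\Lambda$ and $v_{i+1}=v_i+v_1+\min\{1,\sqrt{v_i}\}$.

If $r$ is fixed and $v_1\to0$, then $v_{i+1}\sim\sqrt{v_i}$ for $1\le i<r$. Hence
$$z_r\sim\ln d\cdot(\Lambda/\ln^2d)^{1-2^{-r}}.$$
Solving $z_r=\sqrt d$ gives the first formula.

For general $r$, it suffices to consider $\Lambda\le d$, so $v_1\ge d^{-1/2}$. Then $v_i\ge d^{-2^{-i}}\ge1/e$ for $i\ge\log_2\ln d$. From that point on, each increment of $z_i$ is at least $D/2$. All increments lie between $\sqrt\Lambda$ and $\sqrt\Lambda+D$. For $r\ge3\log_2\ln d$ we conclude that $z_r=\Theta(r\max\{\sqrt\Lambda,D\})$, which gives the second formula. ∎

## Appendix E. Proof of Theorem 5

Take $\beta=\beta(1/100)$ and $[a',b']=[\beta\sqrt d/2,\beta\sqrt d]$. Let $F=F_{[m]}$, where now $m=\lfloor\sqrt d\rfloor$. Lemma 6 gives $F\in\mathcal P_{1/100}$, and (10) gives $\mathrm{opt}_{1/2}(F)\le e^{-cd}$.

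**Claim.** *Let $L\ge1$, and let $I_j=[v_j,v_j+L]\subseteq[a',b']$ with $v_1\le\dots\le v_r$. If each $u(p_j)$ is at distance at least $L$ from $I_j$, then $F$ is $C\sqrt d\,e^{-cL}$-hard.*

*Proof.* Let $k_j=2\ell(v_j)$. Whenever $U\ge v_j+L$, the support of $F$ contains the coordinates $k_j+1,\dots,2\ell(v_j+L)$. There are at least $L$ of them. Pair them with coordinates outside $[2m]$, and let $N$ count the unequal pairs. With $s=\lfloor\beta^2L/32\rfloor$, set
$$g_j=F\,\mathbf 1(U\le v_j)\ \ (j<r),\qquad g_r=0,\qquad\psi_j=F\,\mathbf 1(U\ge v_j+L,\ N\ge s).$$
These have the symmetry and hiddenness required by Lemma 5.

The event $U\in I_j$ has probability at most $2e^{-L^2}$. For $j=r$, so does the larger event $U\le v_r+L$. The event $\{U\ge v_j+L,\ N<s\}$ has probability at most $2e^{-cL}$: use (11) if $u(p_j)\ge a'/2$, and (10) otherwise. So Lemma 5 applies with $\omega\le Ce^{-cL}$, and $\binom{d-k_r}s\ge2^s$. ∎

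For part 1, split $[a',b']$ into $r$ intervals of length $3L$, where $L=\beta\sqrt d/(6r)$. The statement is trivial if $L<1$. One of the intervals has no phase position in its interior. Take its middle third as $I_j$ for every $j$.

For part 2, let $L=(b'-a')/4$. The positions of the first $r-1$ phases are non-increasing. Take $I_j$ to be the first quarter of $[a',b']$ as long as these positions are at least the midpoint. For all later phases, including phase $r$, take the last quarter. ∎

## Appendix F. Proof of Theorem 6

As in Appendix E, the interval $[\beta\sqrt d/2,\beta\sqrt d]$ contains an interval $[a',b']$ of length $L\ge cd^\alpha$ that is at distance at least $L$ from every phase position. Use (13) on this interval, so that $m\ge L$.

We reduce from LPN in dimension $n=\lfloor d^{\alpha/2}\rfloor$, with secret $s$ and noise rate $\eta/4$. The reduction samples preimages under a linear map, an idea also used in [BBTV25]. The biases and the interval are hard-wired to sufficient precision.

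Choose a uniform matrix $M\in\mathbb F_2^{n\times m}$, and let $R$ be the support of $M^\top s$. Obtain $f$ from $F_R$ by flipping each value on $\{U\ge b'\}$ independently with probability $\eta/4$. These slices are exponentially large. With probability $1-o(1)$, at most an $\eta/2$ fraction of each is flipped, and then $f\in\mathcal P_\eta$.

We simulate examples of $f$ as follows. At a position below $a'$, draw $x$ and label it $1$. At a position above $b'$, with bias $p$, take an LPN sample $(a,\langle s,a\rangle+e)$ and perform three steps.

1. Put each $i\in[m]$ into a set $V$ independently with probability $4p(1-p)\ge\beta^2/2$.
2. Choose $z\in\mathbb F_2^m$ uniformly among vectors supported on $V$ with $Mz=a$.
3. Draw $x\sim\mathbb P_p$ conditioned on $y_i=(-1)^{z_i}$ for all $i\le m$, and label it $(-1)^{\langle s,a\rangle+e}$.

The columns of $M$ indexed by $V$ span $\mathbb F_2^n$, except with probability $e^{-cm}$. When they do, $z$ is uniform on $\mathbb F_2^V$. Up to this error, the bits of $z$ are independent with mean $2p(1-p)$, so $x\sim\mathbb P_p$. Moreover,
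$$\prod_{i\in R}y_i=(-1)^{\langle s,Mz\rangle}=(-1)^{\langle s,a\rangle}.$$

Among polynomially many examples, with probability $1-o(1)$, each has $U$ on the same side of $[a',b']$ as its phase, by (10). With probability $1-o(1)$, no input with $U\ge b'$ repeats. So the simulation is within $o(1)$ of the true distribution, jointly with $s$ and $M$.

A successful learner returns $h$ with expected correlation at least $1/2-o(1)$ with $f$. Its expected correlation with $\prod_{i\in R}y_i$ is then at least $1/2-\eta-o(1)$. Given a fresh $a$, generate $x$ as above with $p=1/2$, and output a random sign of mean $h(x)$. This predicts $(-1)^{\langle s,a\rangle}$ with constant advantage, contradicting LPN. ∎

## Appendix G. Proof of Theorem 7

Let $k=\lfloor d/2\rfloor$. Pair $i$ with $k+i$ for $i\le k$, and let $N$ count the unequal pairs.

**Distance.** If $p\notin[1/8,7/8]$, one piece has probability $1-o(1)$. Otherwise $\mathbb P_p(N=0)=o(1)$, and $\chi_{[k]}\mathbf 1(N\ge1)$ has mean zero on every slice. The functions $1$ and $\chi_{[d]}$ are constant on slices. So on any union of slices, each of them disagrees with $\chi_{[k]}$ on half of the mass, up to $o(1)$.

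At any bias, two adjacent pieces carry all but $o(1)$ of the mass. The parity of the heavier piece is therefore within $1/4+o(1)$ of $G$.

**Hardness.** Let $E=\{d/4\le H<3d/4\}$ and $s=\lfloor d/40\rfloor$. Take all $k_j=0$, and set
$$g_j=G\,\mathbf 1_{E^c}\ \ (j<r),\qquad g_r=0,\qquad\psi_j=\chi_{[k]}\mathbf 1_E\,\mathbf 1(N\ge s).$$
Each $g_j$ is symmetric, and each $\psi_j$ is $s$-hidden. At every bias, $\mathbb P_p(E,\ N<s)\le e^{-cd}$. This follows from (11) if $p\in[1/8,7/8]$, and from concentration of $H$ otherwise. Also $\mathbb P_{1/2}(E^c)\le e^{-cd}$. Lemma 5 completes the proof. ∎
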